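\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,bm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\def\Re{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Low-Rank Sparse Canonical Correlation Analysis Faster than Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Low-Rank Sparse CCA Faster than Enumeration}
\institute{}
\maketitle

\begin{abstract}
Sparse Canonical Correlation Analysis (SCCA) asks for the most correlated pair of sparse linear combinations of two groups of $n$ and $m$ variables. Li, Dey, and Xie proved that it can be solved in time $\bigO(n^{r-1}m^{\hat r-1})$ when the covariance matrices of the groups have fixed ranks $r$ and $\hat r$. We lower the exponent for all ranks $r,\hat r\ge2$, by an amount that tends to infinity with the ranks. Our results are (i) a low-dimensional description of the way in which the two supports interact; (ii) an exact randomized algorithm whose exponent, for $n=m$ and $r=\hat r$, is $2r-\max\{4-2/r,\lfloor 2r^{1/3}\rfloor\}+\epsilon$ instead of $2r-2$; and (iii) two algorithms that replace the product $n^{r-1}m^{\hat r-1}$ by the sum $n^{r-1}+m^{\hat r-1}$, up to a logarithmic factor. One of these two is exact when the cross-covariance matrix has rank at most two, and the other achieves any fixed relative accuracy on all instances. No assumption on conditioning or general position is needed.
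\end{abstract}

\section{Introduction}
Canonical correlation analysis \cite{hotelling} measures the dependence between two groups of random variables by the largest correlation between a linear combination of the first group and one of the second. When the groups are large, combinations of a few variables are easier to interpret. This leads to the problem
\begin{equation}\label{scca}
v^*:=\max_{\bm x\in\Re^n,\bm y\in\Re^m}\left\{\bm x^\top\bm A\bm y:\
\begin{aligned}&\bm x^\top\bm B\bm x\le1,\ \|\bm x\|_0\le s_1,\\
&\bm y^\top\bm C\bm y\le1,\ \|\bm y\|_0\le s_2\end{aligned}\right\},\tag{SCCA}
\end{equation}
where $s_1,s_2$ are positive integers and the covariance matrix $\bm\Sigma:=\left(\begin{smallmatrix}\bm B&\bm A\\ \bm A^\top&\bm C\end{smallmatrix}\right)$ is positive semidefinite.

The problem is NP-hard. However, Li, Dey, and Xie \cite[Theorem 3 and Corollary 2]{ldx} showed that for fixed $r:=\rank(\bm B)$ and $\hat r:=\rank(\bm C)$ it can be solved in time
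\begin{equation}\label{eq:old}
\bigO(n^{r-1}m^{\hat r-1}).
\end{equation}
They proved that a sparsity constraint is redundant once the sparsity level reaches the corresponding rank, and \eqref{eq:old} counts the pairs of supports that remain. We show that an optimal pair can be found in much less time than it takes to list these pairs.

\subsection{Main contributions}
Throughout, the ranks $r,\hat r\ge2$ are constants, $\mu:=\min\{n,m\}$, and $\epsilon>0$ is an arbitrarily small constant.
\begin{enumerate}[(i)]
\item Section~\ref{sec:geo} fixes all but $k$ elements of the first support. We prove that the second support then affects a threshold test only through a point in a set of small dimension. The dimension is bounded in terms of $k$, $r-s_1$, and $\hat r-s_2$ alone (Theorem~\ref{thm:test}).
\item Section~\ref{sec:exact} derives our main result (Theorem~\ref{thm:main}). For $r\le\hat r$, \ref{scca} can be solved exactly in expected time
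\[
\bigO\left(\frac{n^{r-1}m^{\hat r-1}\log(nm)}{\mu^{\gamma-\epsilon}}\right),\quad
\gamma=\max\Big\{2-\frac2r,\ \min\big\{r-1,\lfloor2\hat r^{1/3}\rfloor-2\big\}\Big\}.
\]
Thus the gain over \eqref{eq:old} exceeds any given power of $\mu$ once the ranks are large enough.
\item Section~\ref{sec:cross} uses the rank of $\bm A$. We solve \ref{scca} exactly in time $\bigO((n^{r-1}+m^{\hat r-1})\log(nm))$ if $\rank(\bm A)\le2$. For arbitrary $\bm A$ and fixed $\delta>0$, we find a solution of value at least $(1-\delta)v^*$ in time $\bigO(n^{r-1}+m^{\hat r-1})$.
\item Section~\ref{sec:compare} compares the exponents and states what remains open.
\end{enumerate}

\subsection{Relevant literature}
\textit{SCCA.} Much of the literature concerns penalized formulations \cite{witten} or statistical guarantees under a sampling model \cite{gao}. Exact methods include branch-and-bound \cite{watanabe} and the branch-and-cut algorithm of \cite{ldx}. As far as we know, \eqref{eq:old} is the best bound stated so far for fixed ranks. The paper \cite{ldx} also shows that \ref{scca} splits into two independent problems when $\rank(\bm A)=1$; Section~\ref{sec:cross} extends the resulting additive running time to rank two. When $\bm B$ and $\bm C$ are identity matrices, a low-rank objective matrix has been exploited for sparse PCA \cite{apk,delpia} and for diagonal CCA \cite{spancca}. Those algorithms obtain a support by sorting, which is not possible for general $\bm B$ and $\bm C$.

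\smallskip
\noindent\textit{Connections to and differences with geometric algorithms.} Har-Peled, Indyk, and Mahabadi \cite{him} and Cardinal and Ooms \cite{co} treat sparse regression geometrically and save about one factor of $n$ over enumeration. The idea of fixing part of a support and projecting it out is borrowed from that line of work. Cardinal and Sharir \cite{cs} speed up algebraic degeneracy testing by splitting a tuple into two parts and applying range searching. Our exact algorithm follows their pattern and relies on the data structures of \cite{aaez,aaeks}. Applied directly to the subspaces spanned by the two supports, the pattern saves at most a factor $\mu^2$, because the dimension of the search space grows with the ranks. It accounts for the term $2-2/r$ in $\gamma$. The unbounded term comes from the dimension reduction in Theorem~\ref{thm:test}. Our approximation scheme adapts the technique behind $\epsilon$-kernels \cite{ahv,bh}.

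\smallskip
\noindent\textbf{Notations and model:} We write $[n]:=\{1,\dots,n\}$, and $\bm P_F$ is the orthogonal projector onto a subspace $F$. Subspaces are stored as projectors. In this representation, the $k$-dimensional subspaces of a $\kappa$-dimensional space form a semialgebraic set of dimension $k(\kappa-k)$. A semialgebraic set has \emph{constant complexity} if it is defined by constantly many polynomials of constant degree in constantly many variables. By quantifier elimination \cite{bpr}, every first-order formula of constant size defines such a set. We use the real RAM model customary in semialgebraic range searching, where algebraic operations on data of constant complexity take constant time. The matrix $\bm\Sigma$ is given by random access to its entries. Hidden constants depend only on $r$, $\hat r$, and $\epsilon$. Our randomized algorithms always return an optimal solution; only their running time is random.

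\section{A geometric reformulation of SCCA}\label{sec:geo}
This section first restates \ref{scca} as a problem about pairs of subspaces. It then shows that little information has to pass from one subspace to the other.

\subsection{SCCA as a problem about subspaces}
Let $d:=\rank(\bm\Sigma)\le r+\hat r$. Pivoted Cholesky factorization reads the diagonal and $d$ columns of $\bm\Sigma$. In time $\bigO(n+m)$, it produces vectors $\bm u_1,\dots,\bm u_n,\bm w_1,\dots,\bm w_m\in\Re^d$ with Gram matrix $\bm\Sigma$. For $S\subseteq[n]$ and $T\subseteq[m]$, let $U_S$ and $W_T$ be the spans of $\{\bm u_i\}_{i\in S}$ and $\{\bm w_j\}_{j\in T}$. The spaces $U:=U_{[n]}$ and $W:=W_{[m]}$ have dimensions $r$ and $\hat r$. Define
\[
f(S,T):=\max\{\ip{\bm u}{\bm w}:\bm u\in U_S,\ \bm w\in W_T,\ \|\bm u\|_2\le1,\ \|\bm w\|_2\le1\}.
\]
Substituting $\bm u=\sum_ix_i\bm u_i$ and $\bm w=\sum_jy_j\bm w_j$ shows that $v^*$ is the maximum of $f(S,T)$ over $|S|\le s_1$ and $|T|\le s_2$. This is the combinatorial formulation of \cite[Theorem 1]{ldx}.

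The value $f(S,T)$ depends only on the two spans and is monotone in each. Hence we may assume $s_1\le r$ and $s_2\le\hat r$, and then
\begin{equation}\label{eq:comb}
v^*=\max_{S\in\I,\,T\in\J}f(S,T),
\end{equation}
where $\I$ and $\J$ consist of the index sets of exactly $s_1$ and $s_2$ linearly independent vectors, respectively. The nonzero entries of optimal loadings can be recovered from an optimal pair $(S,T)$ in constant time.

If $s_1=r$, all members of $\I$ have the same span, so one of them suffices; likewise if $s_2=\hat r$. These are the redundant cases of \cite{ldx}, and they take time $\bigO(n^{r-1}+m^{\hat r-1})$. Unless stated otherwise, we therefore assume
\[
c_1:=r-s_1\ge1,\qquad c_2:=\hat r-s_2\ge1 .
\]

For $t\ge0$, define a symmetric bilinear form on $U\times W$ by
\[
\phi\big((\bm u,\bm w),(\bm u',\bm w')\big):=t\ip{\bm u}{\bm u'}+t\ip{\bm w}{\bm w'}-\ip{\bm u}{\bm w'}-\ip{\bm u'}{\bm w}.
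\]
\begin{lemma}\label{lem:psd}
We have $f(S,T)\le t$ if and only if $\phi$ is positive semidefinite on $U_S\times W_T$.
\end{lemma}
\noindent\textit{Proof.}
If $f(S,T)\le t$, then $2\ip{\bm u}{\bm w}\le2t\|\bm u\|_2\|\bm w\|_2\le t\|\bm u\|_2^2+t\|\bm w\|_2^2$ on $U_S\times W_T$. Conversely, semidefiniteness gives $2\ip{\bm u}{\bm w}\le2t$ for vectors of norm at most one. \qed

\subsection{A low-dimensional threshold test}
Fix $k\in[s_1]$ and $t\ge0$. A \emph{core} is a set $S_0\subseteq[n]$ indexing $s_1-k$ linearly independent vectors. Given a core, let $V$ be the orthogonal complement of $U_{S_0}$ in $U$. Its dimension is
\[
\kappa:=k+c_1 .
\]
Every $S\in\I$ with $S\supseteq S_0$ gives a $k$-dimensional subspace $V_S:=U_S\cap V$, and $U_S=U_{S_0}\oplus V_S$. We identify $V$ with $V\times\{\bm0\}\subseteq U\times W$.

We would like to eliminate $U_{S_0}\times W_T$ from $\phi$ by taking a Schur complement, which leaves a quadratic form on the small space $V$. Since $W_T$ has codimension $c_2$ in $W$, this form should differ from a fixed one by a term of rank at most $c_2$. The eliminated blocks may be singular, however, and we cannot avoid this by a generic choice of $t$, because our algorithm sets $t$ to values of $f$.

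We therefore work with the graph of the Schur complement, which always exists. This is the classical device of linear symplectic reduction \cite[Chapter 2]{ms}. For a subspace $F\subseteq U_{S_0}\times W$, let $\Lambda(F)$ be the set of $(\bm v,\bm\xi)\in V\times V$ for which some $\bm e\in F$ satisfies
\begin{equation}\label{eq:graph}
\phi(\bm v+\bm e,\bm e')=0\quad\forall\bm e'\in F,\qquad
\phi(\bm v+\bm e,\bm v')=\ip{\bm\xi}{\bm v'}\quad\forall\bm v'\in V.
\end{equation}
Put $\Lambda_T:=\Lambda(U_{S_0}\times W_T)$.

\begin{theorem}\label{thm:test}
Let $c:=\min\{c_2,\kappa\}$. For every core $S_0$ and every $t\ge0$, the following hold.
\begin{enumerate}[(i)]
\item Let $S\in\I$ contain $S_0$, and let $T\in\J$ satisfy $f(S_0,T)\le t$. Then $f(S,T)\le t$ if and only if
\begin{equation}\label{eq:test}
\forall\bm v\in V_S\ \ \exists\bm\xi\in V:\quad(\bm v,\bm\xi)\in\Lambda_T\ \text{ and }\ \ip{\bm v}{\bm\xi}\ge0.
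\end{equation}
\item All the subspaces $\Lambda_T$, $T\in\J$, belong to one semialgebraic set $\mathcal L$ of constant complexity, computable in constant time, with
\[
\dim\mathcal L\le c\kappa-c(c-1)/2.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix A.1. \qed

\smallskip
For example, let $c_1=c_2=1$. The hyperplane $W_T$ has $\hat r-1$ degrees of freedom, whereas $\Lambda_T$ has at most $k+1$.

\section{Solving SCCA faster than enumeration}\label{sec:exact}
This section turns Theorem~\ref{thm:test} into an algorithm. For each core, we store its at most $n^k$ completions in a data structure and query it with every $T\in\J$. If the dimension is small, building the structure costs no more than the queries, and we save a factor of nearly $n^k$.

\subsection{From threshold tests to optimization}
We use the following known bounds for semialgebraic range searching.

\begin{lemma}[\cite{aaez,aaeks}]\label{lem:range}
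Let $D,E\ge1$ be constants and let $\Pi\subseteq\Re^D\times\Re^E$ be a semialgebraic set of constant complexity. Suppose we are given at most $M$ points $\bm p\in\Re^D$ and at most $N$ points $\bm q\in\Re^E$, where $M,N\ge2$. We can decide, for each given $\bm p$, whether $(\bm p,\bm q)\in\Pi$ for some given $\bm q$, in total expected time
\begin{enumerate}[(i)]
\item $\bigO(N^{D+\epsilon}+M\log N)$; and also
\item $\bigO\big(\big(M+N+M^{\frac{E(D-1)}{DE-1}}N^{\frac{D(E-1)}{DE-1}}\big)(MN)^\epsilon\big)$ if $D,E\ge2$.
\end{enumerate}
\end{lemma}
Part (i) is the point-location theorem of \cite{aaez} (Theorem 5 of the first arXiv version). Part (ii) is the batched form of the trade-off between storage and query time in the appendix of \cite{aaeks}; see also \cite{cs}. If $D=1$ or $E=1$, the ranges on that side are unions of constantly many intervals, and sorting gives time $\bigO((M+N)\log(M+N))$.

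We say that an instance has a \emph{$(k,D,E)$-test} if, for every core $S_0$ of size $s_1-k$ and every $t\ge0$, there are
\begin{itemize}
\item semialgebraic sets $\mathcal P$, $\mathcal Q$, and $\Pi\subseteq\mathcal P\times\mathcal Q$ of constant complexity, with $\dim\mathcal P\le D$ and $\dim\mathcal Q\le E$;
\item a point $\bm p_T\in\mathcal P$ for each $T\in\J$ with $f(S_0,T)\le t$; and
\item a point $\bm q_S\in\mathcal Q$ for each $S\in\I$ containing $S_0$,
\end{itemize}
each computable in constant time, such that $f(S,T)>t$ if and only if $(\bm p_T,\bm q_S)\in\Pi$. The \emph{saving} of the test is
\begin{equation}\label{eq:saving}
\beta(k,D,E):=\min\left\{k,\ s_2,\ \frac{s_2(E-1)+k(D-1)}{DE-1}\right\},
\end{equation}
where the third term is omitted if $\min\{D,E\}=1$. Since $kD(E-1)+k(D-1)=k(DE-1)$, we have
\begin{equation}\label{eq:full}
s_2\ge kD\quad\Longrightarrow\quad\beta(k,D,E)=k.
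\end{equation}

\begin{proposition}\label{prop:opt}
An instance with a $(k,D,E)$-test can be solved exactly in expected time $\bigO\big(n^{s_1}m^{s_2}\mu^{-\beta(k,D,E)+\epsilon}\log(nm)\big)$.
\end{proposition}
\noindent\textit{Proof.} See Appendix A.2. \qed

\subsection{Complexity for given sparsity levels}
\begin{theorem}\label{thm:sparse}
Suppose $s_1<r$ and $s_2<\hat r$. For $k\in[s_1]$, let $\kappa:=k+c_1$, $c:=\min\{c_2,\kappa\}$, and
\[
D:=\min\{c\kappa-c(c-1)/2,\ s_2c_2\},\qquad E:=kc_1 .
\]
Then \ref{scca} can be solved exactly in expected time
\[
\bigO\big(n^{s_1}m^{s_2}\mu^{-\beta(k,D,E)+\epsilon}\log(nm)\big).
\]
The same holds with the two groups of variables exchanged.
\end{theorem}
\noindent\textit{Proof.}
By Proposition~\ref{prop:opt}, it suffices to give a $(k,D,E)$-test. Take $\bm q_S:=V_S$, which ranges over a set of dimension $k(\kappa-k)=E$. If $D$ equals the first term of the minimum, take $\bm p_T:=\Lambda_T$ and $\mathcal P:=\mathcal L$, and let $\Pi$ be the negation of the first-order condition \eqref{eq:test}. Theorem~\ref{thm:test} shows that this is a test. Otherwise take $\bm p_T:=W_T$, which ranges over a set of dimension $s_2c_2$. In this case let $\Pi$ state that $\phi$ is not positive semidefinite on $(U_{S_0}\oplus V_S)\times W_T$, and use Lemma~\ref{lem:psd}. \qed

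\subsection{Complexity in terms of the ranks}
When $c_1+c_2$ is large, there are few pairs of supports. When it is small, Theorem~\ref{thm:sparse} allows a large $k$. Balancing these two effects gives the main result, which holds for all sparsity levels.

\begin{theorem}\label{thm:main}
Suppose $2\le r\le\hat r$, and let
\[
\gamma:=\max\Big\{2-\frac2r,\ \min\big\{r-1,\ \lfloor2\hat r^{1/3}\rfloor-2\big\}\Big\}.
\]
For all $s_1,s_2$, \ref{scca} can be solved exactly in expected time
\[
\bigO\big(n^{r-1}m^{\hat r-1}\min\{n,m\}^{-\gamma+\epsilon}\log(nm)\big).
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix A.3. \qed

\smallskip
The assumption $r\le\hat r$ only fixes the order of the groups. The second term of $\gamma$, which is the unbounded one, uses only Part (i) of Lemma~\ref{lem:range}.

\begin{corollary}\label{cor:main}
Suppose $2\le r\le\hat r$.
\begin{enumerate}[(i)]
\item If $n=m$ and $r=\hat r$, the expected time is $\bigO\big(n^{2r-\max\{4-2/r,\,\lfloor2r^{1/3}\rfloor\}+\epsilon}\big)$.
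\item If $n\le m$ and $\hat r\ge(r+1)^3/8$, the expected time is $\bigO(n^{\epsilon}m^{\hat r-1}\log m)$.
\item If $s_1=r-1$ and $s_2=\hat r-1$, which is the worst case for enumeration, Theorem~\ref{thm:main} also holds with $\gamma$ replaced by $\min\{r-1,\lfloor\sqrt{\hat r}\rfloor-1\}$.
\end{enumerate}
\end{corollary}
\noindent\textit{Proof.}
Part (i) follows from $2r^{1/3}\le2\sqrt r\le r+1$. In Part (ii) we have $\lfloor2\hat r^{1/3}\rfloor\ge r+1$, so $\gamma=r-1$. For Part (iii), let $k$ be the stated minimum; enumeration suffices if $k=0$. Otherwise Theorem~\ref{thm:sparse} has $D\le k+1$. Then $kD\le\hat r-\sqrt{\hat r}\le s_2$, and \eqref{eq:full} applies. \qed

\section{Exploiting the rank of the cross-covariance matrix}\label{sec:cross}
Let $a:=\rank(\bm A)$. We assume $a\ge1$, since otherwise $v^*=0$. This section shows that the exponent can be cut by a constant fraction if $a$ is small, or if a small relative error is allowed.

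The space $H:=\bm P_UW$ has dimension $a$. For $\bm w\in W$ we have $\bm P_U\bm w=\bm P_H\bm w$, and hence $\ip{\bm u}{\bm w}=\ip{\bm P_H\bm u}{\bm P_H\bm w}$ for all $\bm u\in U$. Let $X_S$ and $Y_T$ be the images under $\bm P_H$ of the unit balls of $U_S$ and $W_T$. Then
\begin{equation}\label{eq:ell}
f(S,T)=\max\{\ip{\bm p}{\bm q}:\bm p\in X_S,\ \bm q\in Y_T\}.
\end{equation}
The sets $X_S$ and $Y_T$ are centered ellipsoids in $H$, possibly degenerate. Their support functions are $\sqrt{\bm z^\top\bm G_S\bm z}$ and $\sqrt{\bm z^\top\bm K_T\bm z}$, where
\[
\bm G_S:=\bm P_H\bm P_{U_S}\bm P_H,\qquad\bm K_T:=\bm P_H\bm P_{W_T}\bm P_H
\]
are viewed as symmetric $a\times a$ matrices in an orthonormal basis of $H$.

\subsection{Exact algorithms}
\begin{theorem}\label{thm:cross}
Suppose $s_1<r$ and $s_2<\hat r$.
\begin{enumerate}[(i)]
\item If $a\le2$, then \ref{scca} can be solved exactly and deterministically in time $\bigO((n^{s_1}+m^{s_2})\log(nm))$.
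\item If $a\ge3$, it can be solved exactly in expected time $\bigO(n^{s_1}m^{s_2}\mu^{-\beta+\epsilon}\log(nm))$, where $\beta=\min\{s_1,\ s_2,\ 2(s_1+s_2)/(a^2+a+2)\}$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix A.4. \qed

\subsection{An approximation scheme}
The next guarantee is relative, so it remains meaningful when $v^*$ is very small. Since $a\le\min\{r,\hat r\}$, it requires no further assumption on $\bm A$.

\begin{theorem}\label{thm:apx}
For all $s_1,s_2$ and every $\delta\in(0,1)$, a feasible solution of \ref{scca} with value at least $(1-\delta)v^*$ can be found deterministically in time $\bigO\big(\delta^{-a}(n^{r-1}+m^{\hat r-1})\big)$.
\end{theorem}
\noindent\textit{Proof.} See Appendix A.5. \qed

\section{Comparison of the exponents}\label{sec:compare}
Table~\ref{tab} lists the exponent of $n$ for $n=m$ and $r=\hat r$. Each entry is valid for all sparsity levels, and $\epsilon$ is omitted.

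\begin{table}[h]
\centering
\caption{Exponents for solving SCCA with $n=m$ and $r=\hat r$}\label{tab}
\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ccccccc}
\hline
$r$&2&3&4&8&27&125&1000\\\hline
Exact, Li, Dey, and Xie \cite{ldx}&2&4&6&14&52&248&1998\\
Exact, Theorem~\ref{thm:main}&1&8/3&9/2&12&48&240&1980\\
Exact with $a\le2$, Theorem~\ref{thm:cross}&1&2&3&7&26&124&999\\
Approximate, Theorem~\ref{thm:apx}&1&2&3&7&26&124&999\\\hline
\end{tabular}
\end{table}

These bounds are asymptotic. The constants in Lemma~\ref{lem:range} are large, and we make no claim about practical performance. We also prove no matching lower bound. In particular, we leave open whether the exact problem admits the exponent $(2-\eta)r$ for an absolute constant $\eta>0$.

\section*{Appendix A: Proofs}
\subsection*{A.1 \ \ Proof of Theorem~\ref{thm:test}}
\noindent\textit{Proof.}
Write $F_T:=U_{S_0}\times W_T$ and $F_*:=U_{S_0}\times W$.

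\smallskip
\noindent\textbf{Part (i).}
We have $U_S\times W_T=V_S\oplus F_T$. By Lemma~\ref{lem:psd}, $f(S,T)\le t$ if and only if, for every $\bm v\in V_S$, the function
\[
\psi_{\bm v}(\bm e):=\phi(\bm v+\bm e,\bm v+\bm e),\qquad\bm e\in F_T,
\]
is nonnegative. Since $f(S_0,T)\le t$, the same lemma shows that $\phi$ is positive semidefinite on $F_T$. Thus $\psi_{\bm v}$ is a convex quadratic function. It is bounded below if and only if it has a stationary point, and every stationary point is a minimizer.

The first condition in \eqref{eq:graph} says exactly that $\bm e$ is stationary, and the second then defines $\bm\xi$. At such a point,
\[
\psi_{\bm v}(\bm e)=\phi(\bm v+\bm e,\bm v)=\ip{\bm\xi}{\bm v}.
\]
Hence $\psi_{\bm v}\ge0$ if and only if some $(\bm v,\bm\xi)\in\Lambda_T$ has $\ip{\bm v}{\bm\xi}\ge0$.

\smallskip
\noindent\textbf{Part (ii).}
Equip $V\times V$ with the symplectic form
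\[
\omega\big((\bm v,\bm\xi),(\bm v',\bm\xi')\big):=\ip{\bm\xi}{\bm v'}-\ip{\bm\xi'}{\bm v}.
\]
A subspace is \emph{Lagrangian} if it has dimension $\kappa$ and $\omega$ vanishes on it. We proceed in three steps.

\emph{Step 1: every $\Lambda(F)$ is Lagrangian.}
Let $(\bm v,\bm\xi),(\bm v',\bm\xi')\in\Lambda(F)$ have witnesses $\bm e,\bm e'$ in \eqref{eq:graph}. Then
\[
\ip{\bm\xi}{\bm v'}=\phi(\bm v+\bm e,\bm v'+\bm e')=\ip{\bm\xi'}{\bm v},
\]
so $\omega$ vanishes on $\Lambda(F)$. To find the dimension, take an orthonormal basis of $V$ and any basis of $F$. Let $\bm Q_{11},\bm Q_{12},\bm Q_{22}$ be the blocks of $\phi$ on $V\oplus F$. In these coordinates,
\[
\Lambda(F)=\{(\bm v,\ \bm Q_{11}\bm v+\bm Q_{12}\bm e):\ \bm Q_{12}^\top\bm v+\bm Q_{22}\bm e=\bm0\}.
\]
Put $Z:=\bm Q_{12}(\ker\bm Q_{22})\subseteq V$. The equation has a solution $\bm e$ if and only if $\bm Q_{12}^\top\bm v\perp\ker\bm Q_{22}$, that is, $\bm v\perp Z$. So the projection of $\Lambda(F)$ onto its first factor has an image of dimension $\kappa-\dim Z$. Its kernel is $\{\bm0\}\times Z$. Therefore $\dim\Lambda(F)=\kappa$.

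\emph{Step 2: $\Lambda_T$ has a large intersection with $\Lambda_*:=\Lambda(F_*)$.}
Consider the linear space
\[
\mathcal N:=\{(\bm v,\bm e)\in V\times F_*:\ \phi(\bm v+\bm e,\bm e')=0\ \ \forall\bm e'\in F_*\}.
\]
The second condition in \eqref{eq:graph} defines a linear map $(\bm v,\bm e)\mapsto(\bm v,\bm\xi)$ from $\mathcal N$ onto $\Lambda_*$. Since $F_T$ has codimension $c_2$ in $F_*$, the condition $\bm e\in F_T$ defines a subspace of codimension at most $c_2$ in $\mathcal N$. Its image has codimension at most $c_2$ in $\Lambda_*$. This image also lies in $\Lambda_T$, because $\bm e\in F_T$ and $F_T\subseteq F_*$. Hence $\dim(\Lambda_T\cap\Lambda_*)\ge\kappa-c$.

\emph{Step 3: counting dimensions.}
Define
\[
\mathcal L:=\{\Lambda\subseteq V\times V:\ \Lambda\text{ is Lagrangian},\ \dim(\Lambda\cap\Lambda_*)\ge\kappa-c\}.
\]
This set is given by a first-order formula of constant size. By Steps 1 and 2, it contains every $\Lambda_T$.

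The set $\mathcal L$ is a projection of the semialgebraic set of pairs $(L,\Lambda)$ in which $L\subseteq\Lambda_*$ has dimension $\kappa-c$ and $\Lambda\supseteq L$ is Lagrangian. The subspaces $L$ form a set of dimension $c(\kappa-c)$. Fix $L$, and let $L^\omega$ be its $\omega$-orthogonal complement. Then $L\subseteq\Lambda\subseteq L^\omega$, and $\Lambda$ is determined by $\Lambda/L$, a Lagrangian subspace of the $2c$-dimensional symplectic space $L^\omega/L$. These Lagrangian subspaces form a manifold of dimension $c(c+1)/2$; locally they are the graphs of symmetric $c\times c$ matrices \cite[Chapter 2]{ms}. Consequently,
\[
\dim\mathcal L\le c(\kappa-c)+c(c+1)/2=c\kappa-c(c-1)/2,
\]
as claimed. \qed

\subsection*{A.2 \ \ Proof of Proposition~\ref{prop:opt}}
\noindent\textit{Proof.}
Write $\beta:=\beta(k,D,E)$. For a core $S_0$ and $T\in\J$, put
\[
\bar f(S_0,T):=\max\{f(S,T):S\in\I,\ S\supseteq S_0\}.
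\]
Every core extends to a member of $\I$, and every member of $\I$ contains a core. By \eqref{eq:comb}, $v^*$ is therefore the maximum of $\bar f$. The proof has three steps.

\emph{Step 1: reducing the ambient dimensions.}
Fix $S_0$ and $t$. A cylindrical algebraic decomposition \cite{bpr} splits $\mathcal P$ into constantly many cells of constant complexity. A cell of dimension $j\le D$ is built in $j$ steps that take a band and further steps that take the graph of a function. Dropping the coordinates of the latter kind maps the cell injectively into $\Re^j\subseteq\Re^D$. Treat $\mathcal Q$ in the same way. On each product of two cells, the image of $\Pi$ is a semialgebraic subset of $\Re^D\times\Re^E$ of constant complexity. By injectivity, a pair of points belongs to $\Pi$ exactly when its image belongs to that subset. So Lemma~\ref{lem:range} applies to the points $\bm p_T$ and $\bm q_S$ at the cost of a constant factor.

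\emph{Step 2: listing the pairs with $\bar f(S_0,T)>t$.}
Process the cores one at a time. Each $T$ with $f(S_0,T)>t$ is listed immediately. Split the remaining sets $T$ into $\bigO((m/\mu)^{s_2})$ batches of size at most $M:=\mu^{s_2}$. Split the sets $S\in\I$ containing $S_0$ into $\bigO((n/\mu)^k)$ batches of size at most $N:=\mu^k$.

Each pair of batches takes expected time $\bigO(\mu^{k+s_2-\beta+\epsilon})$, after rescaling $\epsilon$. If $s_2\ge kD$, this follows from Lemma~\ref{lem:range}(i) and \eqref{eq:full}. If $\min\{D,E\}=1$, it follows by sorting. In all other cases it follows from Lemma~\ref{lem:range}(ii), since
\[
\frac{s_2E(D-1)+kD(E-1)}{DE-1}=k+s_2-\frac{s_2(E-1)+k(D-1)}{DE-1}.
\]
There are at most $n^{s_1-k}$ cores, so the list is found in expected time
\begin{equation}\label{eq:round}
\bigO(n^{s_1}m^{s_2}\mu^{-\beta+\epsilon}).
\end{equation}
Because $\beta\le\min\{k,s_2\}$, this bound also covers the factorization of $\bm\Sigma$ and the $\bigO(n^k+m^{s_2})$ time per core spent on computing the points.

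\emph{Step 3: searching for the optimum.}
We use a standard randomized search (cf.\ \cite{chan}). Start with $t:=\bar f(S_0,T)$ for an arbitrary pair. In each round, compute the list of Step 2. If it is empty, then $t=v^*$ and we stop. Otherwise choose a pair from the list uniformly at random, evaluate $\bar f$ on it in time $\bigO(n^k)$, and let $t$ be this value.

The next list consists of the members of the current list whose value is strictly larger than the chosen one. With probability at least $1/2$ it is at most half as long, whether or not there are ties. The first list has at most $n^{s_1}m^{s_2}$ members, so the expected number of rounds is $\bigO(\log(nm))$. The bound \eqref{eq:round} holds for each round conditionally on all earlier rounds, which gives the result. \qed

\subsection*{A.3 \ \ Proof of Theorem~\ref{thm:main}}
\noindent\textit{Proof.}
Since $r\ge2$, we have $\gamma\le r-1\le\hat r-1$. The claimed bound therefore dominates $n^{r-1}+m^{\hat r-1}$, which covers the cases $s_1\ge r$ and $s_2\ge\hat r$. Assume from now on that $c_1,c_2\ge1$. Then
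\begin{equation}\label{eq:count}
n^{s_1}m^{s_2}\le n^{r-1}m^{\hat r-1}\mu^{-(c_1+c_2-2)}.
\end{equation}
Thus enumeration gains $c_1+c_2-2$ in the exponent of $\mu$, and Theorem~\ref{thm:sparse} gains $c_1+c_2-2+\beta$. We show that each of the two terms in $\gamma$ can be achieved.

\smallskip
\noindent\textbf{The term $2-2/r$.}
If $c_1+c_2\ge4$, enumeration gains at least $2$.

If $c_1+c_2=3$, order the groups so that $c_1=1$, and take $k=1$. Then $E=1$ and $\beta=1$, so the gain is $2$.

If $c_1=c_2=1$, let the group of rank $r$ play the role of the second group in Theorem~\ref{thm:sparse}, and take $k=r-1$. Then $k$, $D$, $E$, and the second sparsity level all equal $r-1$. For $r=2$ this gives $\beta=1=2-2/r$. For $r\ge3$ it gives
\[
\beta=\frac{2(r-1)(r-2)}{(r-1)^2-1}=2-\frac2r .
\]

\noindent\textbf{The second term.}
Keep the original order of the groups, and let
\[
g:=\min\{r+1,\lfloor2\hat r^{1/3}\rfloor\},\qquad\text{so that}\quad g^3/8\le\hat r .
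\]
We must gain $g-2$. If $c_1+c_2\ge g$, enumeration does so. Otherwise take $k:=g-c_1-c_2\ge1$. This choice is allowed because $k\le r+1-c_1-c_2\le s_1$. We have $g=\kappa+c_2$ and $1\le k\le\kappa-1$.

By \eqref{eq:full}, the gain is $c_1+c_2-2+k=g-2$ provided that $kD\le s_2=\hat r-c_2$. It therefore suffices to prove
\begin{equation}\label{eq:cubic}
kD+c_2\le g^3/8 .
\end{equation}

Suppose first that $c_2\le\kappa-1$. Then $c=c_2$, and
\begin{align*}
kD+c&\le c\left[(\kappa-1)\Big(\kappa-\frac{c-1}2\Big)+1\right]\\
&=c\left[\kappa\Big(\kappa-\frac c2\Big)+\frac{c-\kappa+1}2\right]\le c\kappa\Big(\kappa-\frac c2\Big).
\end{align*}
This implies \eqref{eq:cubic}, because
\[
(\kappa+c)^3-8c\kappa\Big(\kappa-\frac c2\Big)=\kappa\left[\Big(\kappa-\frac{5c}2\Big)^2+\frac{3c^2}4\right]+c^3>0 .
\]

Suppose next that $c_2\ge\kappa$. Then $D\le\kappa(\kappa+1)/2$ and $g\ge2\kappa\ge4$. Hence
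\[
kD\le\frac{(\kappa-1)\kappa(\kappa+1)}2\le\frac{\kappa^3}2\le\frac{g^3}{16},\qquad c_2\le g\le\frac{g^3}{16}.
\]
Adding these two inequalities gives \eqref{eq:cubic}. \qed

\subsection*{A.4 \ \ Proof of Theorem~\ref{thm:cross}}
\noindent\textit{Proof.}
Note that $v^*>0$, because $\bm A\ne\bm0$.

\smallskip
\noindent\textbf{Part (i).}
If $a=1$, the sets in \eqref{eq:ell} are intervals, and we choose the longest one on each side. This is the separable case of \cite{ldx}.

Let $a=2$. For a unit vector $\bm z\in H$, define
\[
h_S(\bm z):=\sqrt{\bm z^\top\bm G_S\bm z},\qquad\varrho_T(\bm z):=\max\{\lambda\ge0:\lambda\bm z\in Y_T\}.
\]
By \eqref{eq:ell}, $f(S,T)=\max_{\bm z}h_S(\bm z)\varrho_T(\bm z)$. Both functions are even, so we let $\bm z$ range over a half-circle. Call $T$ \emph{regular} if $\bm K_T$ is nonsingular. In that case $\varrho_T(\bm z)^{-2}=\bm z^\top\bm K_T^{-1}\bm z$.

Two distinct quadratic forms on a plane agree on at most two lines through the origin. Hence the upper or lower envelope of $N$ such forms on the half-circle has $\bigO(N)$ arcs and can be computed in time $\bigO(N\log N)$ \cite{sa}. Compute in this way the envelope $\max_Sh_S$ and, over the regular sets $T$, the envelope $\max_T\varrho_T$. Label each closed arc with a set that attains the envelope on it. Then form two kinds of candidates.
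\begin{itemize}
\item For each arc of the common refinement of the two envelopes, take its pair of labels $(S,T)$.
\item For each $T$ such that $Y_T$ is a nonzero segment, locate the direction of the segment in the first envelope by binary search. Pair $T$ with the label $S$ found there.
\end{itemize}
There are $\bigO(n^{s_1}+m^{s_2})$ candidates, and we return the best one.

To see that it is optimal, write $v^*=h_{S^*}(\bm z^*)\varrho_{T^*}(\bm z^*)$. If $T^*$ is regular, the candidate $(S,T)$ of an arc containing $\bm z^*$ has $h_S(\bm z^*)\ge h_{S^*}(\bm z^*)$ and $\varrho_T(\bm z^*)\ge\varrho_{T^*}(\bm z^*)$. Hence $f(S,T)\ge v^*$. If $T^*$ is not regular, then $v^*>0$ forces $Y_{T^*}$ to be a segment with direction $\bm z^*$. Its candidate $(S,T^*)$ has $h_S(\bm z^*)\ge h_{S^*}(\bm z^*)$, and so it is optimal.

\smallskip
\noindent\textbf{Part (ii).}
Take $k=s_1$, so that the only core is the empty set. Let $\bm p_T:=\bm K_T$ and $\bm q_S:=\bm G_S$. By \eqref{eq:ell}, the inequality $f(S,T)>t$ is a first-order condition of constant size on these two symmetric matrices. This gives an $(s_1,D,D)$-test with $D=a(a+1)/2$. The third term of \eqref{eq:saving} equals $(s_1+s_2)/(D+1)$, and Proposition~\ref{prop:opt} yields the claim. \qed

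\subsection*{A.5 \ \ Proof of Theorem~\ref{thm:apx}}
\noindent\textit{Proof.}
The cases $s_1\ge r$ and $s_2\ge\hat r$ can be solved exactly within the stated time, so assume $s_1<r$ and $s_2<\hat r$. The set $X:=\bigcup_{S\in\I}X_S$ is compact and symmetric about the origin. It spans $H$, since the index of every nonzero $\bm u_i$ lies in some member of $\I$.

For $i=1,\dots,a$, choose $\bm b_i\in X$ as far as possible from the span of $\bm b_1,\dots,\bm b_{i-1}$. This takes time $\bigO(n^{s_1})$ and produces a basis of $H$. Let $\bm b_1^*,\dots,\bm b_a^*$ be its Gram--Schmidt vectors, without normalization. The greedy choice gives
\[
|\ip{\bm p}{\bm b_i^*}|\le\|\bm b_i^*\|_2^2\qquad\forall\bm p\in X,\ i\in[a].
\]
Write $\bm p=\sum_j\alpha_j(\bm p)\bm b_j$. Then
\[
\ip{\bm p}{\bm b_i^*}=\alpha_i(\bm p)\|\bm b_i^*\|_2^2+\sum_{j>i}\alpha_j(\bm p)\ip{\bm b_j}{\bm b_i^*}.
\]
For $\bm p\in X$, it follows that $|\alpha_i(\bm p)|\le1+\sum_{j>i}|\alpha_j(\bm p)|$. Thus $|\alpha_i(\bm p)|\le2^{a-i}$ and $\|\bm\alpha(\bm p)\|_1\le2^a$.

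Take a grid of $\bigO(\delta^{-a})$ points such that every point of $[-1,1]^a$ is within $\ell_\infty$-distance $\delta2^{-a-1}$ of a grid point. For each grid point $\bm\theta$, scan $\I$ to find a set $S_{\bm\theta}$ and a point $\bm p_{\bm\theta}\in X_{S_{\bm\theta}}$ that maximizes $\bm\theta^\top\bm\alpha(\bm p)$ over $X$. Then scan $\J$ to maximize $f(S_{\bm\theta},T)$. Return the best pair found. The total time is $\bigO(\delta^{-a}(n^{s_1}+m^{s_2}))$.

Let $\bm p^*\in X$ and $\bm q^*\in Y_{T^*}$ satisfy $\ip{\bm p^*}{\bm q^*}=v^*$, and put $\theta_i^*:=\ip{\bm b_i}{\bm q^*}/v^*$. Since $\pm\bm b_i\in X$, we have $\bm\theta^*\in[-1,1]^a$. Moreover, $\ip{\bm p}{\bm q^*}=v^*\,\bm\theta^{*\top}\bm\alpha(\bm p)$ for all $\bm p\in H$. For the grid point $\bm\theta$ nearest to $\bm\theta^*$, the functions $\bm\theta^\top\bm\alpha$ and $\bm\theta^{*\top}\bm\alpha$ differ by at most $\delta/2$ on $X$. Therefore
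\[
\frac{f(S_{\bm\theta},T^*)}{v^*}\ge\bm\theta^{*\top}\bm\alpha(\bm p_{\bm\theta})\ge\bm\theta^\top\bm\alpha(\bm p_{\bm\theta})-\frac\delta2\ge\bm\theta^\top\bm\alpha(\bm p^*)-\frac\delta2\ge1-\delta,
\]
which proves the guarantee. \qed

\section*{Appendix B: Implementation of the exact algorithm}
Algorithm~\ref{alg} collects the steps behind Theorem~\ref{thm:sparse}. For Theorem~\ref{thm:main}, the value of $k$ and the order of the groups are chosen as in Appendix A.3.

\begin{algorithm}[h]
\caption{Exact algorithm for low-rank SCCA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm\Sigma$, sparsity levels $s_1<r$ and $s_2<\hat r$, and $k\in[s_1]$
\State Compute the vectors $\bm u_i,\bm w_j$ by pivoted Cholesky factorization
\State Let $\mathcal R$ consist of one arbitrary pair $(S_0,T)$ of a core and a set $T\in\J$
\While{$\mathcal R\ne\emptyset$}
\State Draw $(S_0,T^*)$ uniformly at random from $\mathcal R$
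\State Find $S^*\in\I$ with $S^*\supseteq S_0$ that maximizes $f(S^*,T^*)$
\State Set $t:=f(S^*,T^*)$ and $\mathcal R:=\emptyset$
\For{each core $S_0$}
\State Add to $\mathcal R$ every $(S_0,T)$ with $f(S_0,T)>t$
\State Compute $\bm p_T$ for the other $T\in\J$, and $\bm q_S$ for all $S\in\I$ containing $S_0$
\State By range searching, add every $(S_0,T)$ with $(\bm p_T,\bm q_S)\in\Pi$ for some $S$
\EndFor
\EndWhile
\State \textbf{Output:} $v^*=t$ and the leading canonical loadings on $(S^*,T^*)$
\end{algorithmic}
\end{algorithm}

\end{document}
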